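\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\large\textbf{An asymptotically sharp convergence radius for the higher-order Newton method of Ahmadi, Chaudhry, and Zhang on strongly convex problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} We study how far from the optimal solution $x^*$ the $d$th-order Newton method of Ahmadi, Chaudhry, and Zhang can be started, where $d\ge3$. Consider minimizing a $\mu$-strongly convex function on $\mathbb R^n$ with an $L$-Lipschitz $d$th derivative over a closed convex set, and let $\kappa(x):=L\|x-x^*\|^{d-1}/((d-1)!\,\mu)$. Ter Voert and de Klerk proved an error bound for $\kappa(x)\le\frac12$ whose constant depends on the regularization parameter. We prove that the method converges whenever $\kappa(x_0)<(1-\frac1d)^{d-1}$, however large that parameter is. For all large $d$, we construct a univariate function on which the method cycles from a point with $\kappa(x_0)=\frac1e+O(\frac1d)$. Hence, our radius is optimal up to a factor $1+O(d^{-2})$. The example defeats every method that moves to the minimizer of the Taylor polynomial when this polynomial is convex. For $d=4$, we show that the worst-case radius of convergence is exactly $(3\mu/L)^{1/3}$. For $d=3$, we show that the largest open ball around $x^*$ on which a step is guaranteed to reduce the distance to $x^*$ has radius $\sqrt{600\mu/(343L)}$. This is a closed form for a radius that ter Voert and de Klerk computed numerically for univariate quartics, and it holds for the whole function class, in every dimension and under convex constraints.

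\medskip\hrule

\section{Introduction}

A local convergence theorem for Newton's method answers two questions: how fast the iterates converge, and how good the starting point has to be. For the classical method, both answers are known in sharp form.

Ahmadi, Chaudhry, and Zhang \cite{acz} introduced a Newton method of arbitrary order $d\ge3$. At an iterate $x$, it adds to the $d$th-order Taylor polynomial of the objective $f$ the smallest multiple $t(x)$ of an even power of the distance to $x$ that makes the sum SOS-convex. It then minimizes this sum by semidefinite programming. The method needs no Lipschitz constant and converges locally with order $d$. Ter Voert and de Klerk \cite{vk} extended the analysis to convex constraints.

This paper is about the second question. Suppose that $f$ is $\mu$-strongly convex and that $\nabla^df$ is $L$-Lipschitz. We measure the distance to the optimal solution $x^*$ by the scale-invariant quantity
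\begin{equation}\label{eq:kappa}
\kappa(x):=\frac{L\|x-x^*\|^{d-1}}{(d-1)!\,\mu}.
\end{equation}
Theorem~5.6 in \cite{vk} bounds the error of the next iterate $x^+$ on the ball $\kappa(x)\le\frac12$. That bound certifies progress only on a smaller ball, on which $\kappa(x)<\frac2d$ and whose radius depends on $t$. For $d\ge4$, this radius can be arbitrarily small for fixed $\mu$ and $L$ (Example~\ref{ex:t}). For $d=3$ and univariate quartics, ter Voert and de Klerk found numerically that the distance to $x^*$ decreases within a radius of about $1.323\sqrt{\mu/L}$.

We show that there is a radius of convergence that depends only on $d$ and $\mu/L$, and we construct examples that show how large it can be. The critical value of $\kappa$ equals $\frac12$ for $d=4$ and tends to $\frac1e$ as $d\to\infty$.

\subsection{Previous research}

The sharp radius of convergence of Newton's method for equations with a Lipschitz derivative goes back to Rheinboldt \cite{rheinboldt} and to Traub and Wo\'zniakowski \cite{tw79}. We borrow from this literature the idea of proving sharpness by a cycle of length two. Traub and Wo\'zniakowski \cite{tw80} also studied radii of convergence for iterations that move to a zero of a higher-order Taylor polynomial. These iterations involve neither convexity nor regularization.

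Nesterov \cite{nesterov} showed that a Taylor polynomial of a convex function becomes convex after adding a regularization term proportional to $L$. Doikov and Nesterov \cite{dn} gave explicit regions of superlinear convergence for the resulting method, and these regions depend on the regularization weight. Welzel, Liu, Hauser, and Cartis \cite{welzel} obtained sharp local orders for adaptive regularization. The method of \cite{acz} has globally convergent variants that use a bound on $L$ \cite{acz,vk} or an adaptive weight \cite{zc}. Our subject is the unmodified method, whose basins of attraction were compared on examples in \cite{acz}.

Rubbens, Bousselmi, Hendrickx, and Glineur \cite{rubbens} applied performance estimation \cite{dt} to second-order methods on univariate functions. The computation for quartics in \cite[Section~6.1]{vk} carries this approach to the third order, and it is the closest earlier result to ours.

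\subsection{Outline and contributions}

Section~2 collects the facts that we use. In Section~3, we recall the method and define two worst-case thresholds for $\kappa$. Below the \emph{contraction threshold} $\alpha_d$, every step reduces the distance to $x^*$. Below the \emph{convergence threshold} $\beta_d\ge\alpha_d$, the iterates converge to $x^*$.

In Section~4, we construct a polynomial majorant of $\max\{1-y^{d-1},0\}$. In Section~5, we prove our main result (Corollary~\ref{cor:main}):
$$\Big(1-\frac1d\Big)^{d-1}\le\alpha_d\le\beta_d\le\frac1e+O\Big(\frac1d\Big).$$
The first two inequalities hold for all $d\ge3$. The last one holds for large $d$ and comes from a cycle built from the majorant.

In Section~6, we prove that $\alpha_3=\frac{300}{343}$ and $\beta_3\le\frac{169}{192}$ (Theorem~\ref{thm:three}). In Section~7, we prove that $\alpha_4=\beta_4=\frac12$, and that $\alpha_d\ge\frac12$ if and only if $d\le5$ (Theorem~\ref{thm:half}). Section~8 extends the results to other methods and to every fixed dimension. No proof relies on numerical computation. We do not determine the exact value of $\beta_3$, or of either threshold for a given $d\ge5$.

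\section{Prerequisites}

\subsection{Taylor remainder}

Throughout, $d\ge3$, and $f:\mathbb R^n\to\mathbb R$ is a function of class $C^d$ with the following two properties.

\begin{assumption}\label{ass:mu}
For some $\mu>0$, we have $\nabla^2f(x)\succeq\mu I$ on $\mathbb R^n$.
\end{assumption}

\begin{assumption}\label{ass:L}
For some $L>0$, we have $\|\nabla^df(y)-\nabla^df(x)\|\le L\|y-x\|$ on $\mathbb R^n\times\mathbb R^n$.
\end{assumption}

Vectors carry the Euclidean norm, and tensors the induced operator norm. Let $T_{x,d}$ be the Taylor polynomial of $f$ of order $d$ at $x$. Assumption~\ref{ass:L} implies (see, e.g., inequalities (2.4) and (2.5) in \cite{dn})
\begin{equation}\label{eq:taylor}
\|\nabla f(y)-\nabla T_{x,d}(y)\|\le\frac{L}{d!}\|y-x\|^d,\qquad
\|\nabla^2f(y)-\nabla^2T_{x,d}(y)\|\le\frac{L}{(d-1)!}\|y-x\|^{d-1}.
\end{equation}

\subsection{Polynomials}

A polynomial $p$ is \emph{SOS-convex} if $\langle\nabla^2p(y)u,u\rangle$ is a sum of squares of polynomials in $(y,u)$. Such a polynomial is convex, and the converse holds in one variable. The SOS-convex polynomials of bounded degree form a closed cone.

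We use two classical facts about univariate polynomials. The first is Chebyshev's inequality: if $\deg p\le k$ and $|p|\le1$ on $[-1,1]$, then
\begin{equation}\label{eq:cheb}
|p(\pm\cosh\tau)|\le\cosh(k\tau)\quad\text{for all }\tau\ge0.
\end{equation}
The second is Rodrigues' formula, combined with the fact that the Legendre polynomials are bounded by $1$ in absolute value on $[-1,1]$:
\begin{equation}\label{eq:rodrigues}
\Big|\frac{\mathrm d^m}{\mathrm dz^m}(1-z^2)^m\Big|\le2^m\,m!\quad\text{for all }z\in[-1,1].
\end{equation}
We write $y_+:=\max\{y,0\}$. All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{The method of Ahmadi, Chaudhry, and Zhang and its two thresholds}

Let $C\subseteq\mathbb R^n$ be nonempty, closed, and convex, and let $x^*$ be the minimizer of $f$ over $C$. We call $(n,C,f,\mu,L)$ an \emph{instance}. Put $d':=d+1$ for odd $d$ and $d':=d+2$ for even $d$. One step of the method maps $x\in\mathbb R^n$ to $x^+$, where
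\begin{align*}
t(x)&:=\min\big\{t\ge0:\ y\mapsto T_{x,d}(y)+t\|y-x\|^{d'}\text{ is SOS-convex}\big\},\\
\psi_{x,d}(y)&:=T_{x,d}(y)+t(x)\|y-x\|^{d'},\\
x^+&:=\operatorname*{argmin}_{y\in C}\ \psi_{x,d}(y).
\end{align*}
The iterates from a starting point $x_0$ are $x_{k+1}:=x_k^+$.

\begin{theorem}[Lemma~5.2, Theorems~5.4 and~5.6, and Section~8.2 in \cite{vk}]\label{thm:known}
The function $t$ is finite and continuous, and $x^+$ exists and is unique. Let $r$ be the radius of the ball $\{x:\kappa(x)\le\frac12\}$, and let $\bar t$ be the maximum of $t$ on it. On this ball,
$$\|x^+-x^*\|\le\Gamma\|x-x^*\|^d,\qquad\text{where }\ \Gamma:=\frac{(d')^2}{2\mu}\Big(\frac L{d!}+\bar t\,d'\max\{r,1\}\Big).$$
\end{theorem}

This estimate gives a decrease in distance when $\Gamma\|x-x^*\|^{d-1}<1$, which requires $\kappa(x)<2d/(d')^2$. Moreover, $\Gamma$ cannot in general be bounded in terms of $n$, $d$, $\mu$, and $L$.

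\begin{example}\label{ex:t}
Let $d\ge4$ and $C=\mathbb R^3$. By \cite{ap}, there is a convex quartic polynomial $p$ on $\mathbb R^3$ that is not SOS-convex. We may assume that $\nabla p(0)=0$. For $\gamma>0$, the function $f:=\frac12\|\cdot\|^2+\gamma p$ satisfies our assumptions with $\mu=L=1$ and $x^*=0$. If $t(0)$ stayed bounded along a sequence $\gamma\to\infty$, then the SOS-convex polynomials $\psi_{0,d}/\gamma$ would converge to $p$. Hence, $t(0)\to\infty$.
\end{example}

\begin{definition}
The \emph{contraction threshold} $\alpha_d$ is the supremum of all $\alpha\ge0$ such that, in every instance, $0<\kappa(x)<\alpha$ implies $\|x^+-x^*\|<\|x-x^*\|$. The \emph{convergence threshold} $\beta_d$ is the supremum of all $\beta\ge0$ such that, in every instance, $\kappa(x_0)<\beta$ implies $x_k\to x^*$.
\end{definition}

By \eqref{eq:kappa}, the worst-case radius of convergence is $(\beta_d\,(d-1)!\,\mu/L)^{1/(d-1)}$. Whenever the iterates converge to $x^*$, they do so with order $d$, by Theorem~\ref{thm:known}.

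\begin{lemma}\label{lem:ab}
$\alpha_d\le\beta_d$.
\end{lemma}

\begin{proof}
The point $x^*$ is a fixed point, because $\nabla\psi_{x^*,d}(x^*)=\nabla f(x^*)$. Thus, if $\kappa(x_0)<\alpha_d$, the distances $\|x_k-x^*\|$ are nonincreasing. Let $\delta$ be their limit, and let $(\bar x,\bar y)$ be an accumulation point of the pairs $(x_k,x_{k+1})$. Since $t$ is continuous, we can pass to the limit in the inequality $\psi_{x_k,d}(x_{k+1})\le\psi_{x_k,d}(y)$ for each $y\in C$. This gives $\bar y=\bar x^+$. Both $\bar x$ and $\bar y$ are at distance $\delta$ from $x^*$, and $\kappa(\bar x)<\alpha_d$. Hence, $\delta=0$.
\end{proof}

\section{One-sided polynomial approximation}

Our main example needs a polynomial that lies just above $(1-y^{d-1})_+$ on an interval and is nonnegative on the whole line. One-sided approximation in the mean is a classical subject \cite{freud,bd}, and our proof uses standard kernels of Jackson type (see, e.g., \cite{dl}). We give the details because we need to control the polynomial outside the interval, and to exploit that the kink is close to an endpoint.

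\begin{lemma}\label{lem:Q}
Let $a:=1-\frac1d$ and $g(y):=(1-y^{d-1})_+$. For every sufficiently large $d$, there is a polynomial $Q$ of degree at most $d-2$ such that
\begin{enumerate}
\item[(i)] $Q\ge g$ on $[a,14]$, and $Q\ge1$ on $\mathbb R\setminus(a,14)$;
\item[(ii)] $\int_a^{14}(Q-g)=O(d^{-2})$;
\item[(iii)] $Q\le2^d$ on $[0,14]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell:=(14-a)/2\in(\frac{13}2,7)$, and define the even periodic function
$$G(\theta):=g\big(a+\ell(1-\cos\theta)\big).$$
Let $\theta_0\in(0,\pi)$ solve $\ell(1-\cos\theta_0)=\frac1d$, so that $\theta_0=O(d^{-1/2})$. The function $G$ is continuous and vanishes for $\theta_0\le|\theta|\le\pi$. On $(-\theta_0,\theta_0)$,
$$|G'|\le d\ell\theta_0=O(d^{1/2}),\qquad|G''|\le d^2\ell^2\theta_0^2+d\ell=O(d).$$
Consider the measure $\nu:=|\mathrm dG'|$ on the circle, including the jumps of $G'$ at $\pm\theta_0$. It is even, is supported on $[-\theta_0,\theta_0]$, and has mass $O(d^{1/2})$.

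\smallskip
\emph{A majorant on the interval.} Let $N:=\lfloor(d-2)/12\rfloor$ and
$$F(\theta):=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2,\qquad W(\theta):=F\Big(\theta-\frac\pi{2N}\Big)+F\Big(\theta+\frac\pi{2N}\Big).$$
Then, $W$ is an even trigonometric polynomial of degree less than $N$, and
$$(1+N|\theta|)^{-2}\le W(\theta)=O\big((1+N|\theta|)^{-2}\big)\quad\text{for }|\theta|\le\pi.$$
For the lower bound, note that the two squared numerators in $W$ sum to $1$, while both squared denominators are at most $(1+N|\theta|)^2$. The upper bound follows from periodicity and $F(\theta)\le\min\{1,\pi^2/(N\theta)^2\}$ for $|\theta|\le\pi$.

The kernel $J:=W^3/\int_{-\pi}^\pi W^3$ therefore satisfies $J(w)=O(N(1+N|w|)^{-6})$ for $|w|\le\pi$. Integrating twice, we find an absolute constant $K$ such that
$$\int_0^\pi J(w)\,(w-|v|)_+\,\mathrm dw\le\frac KN\,W(v)^2\quad\text{for }|v|\le\pi.$$
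Let $*$ denote convolution on the circle. We have
\begin{align*}
(J*G)(\theta)-G(\theta)&=\int_0^\pi J(w)\big(G(\theta+w)+G(\theta-w)-2G(\theta)\big)\,\mathrm dw\\
&=\int_0^\pi J(w)\int_{\theta-\pi}^{\theta+\pi}(w-|\theta-\xi|)_+\,\mathrm dG'(\xi)\,\mathrm dw.
\end{align*}
Hence, $|J*G-G|\le E$, where $E:=\frac KN\,W^2*\nu$. The function $E$ is an even trigonometric polynomial of degree at most $2N$, and $0\le E=O(d^{-1/2})$. Since $|\sin(v+\xi)|\le|v|+\theta_0$ for $|\xi|\le\theta_0$,
\begin{equation}\label{eq:E}
\int_{-\pi}^\pi E(\theta)|\sin\theta|\,\mathrm d\theta\le O(d^{-1/2})\int_{-\pi}^\pi W(v)^2(|v|+\theta_0)\,\mathrm dv=O(d^{-2}).
\end{equation}
Write $(J*G+E)(\theta)=P(\cos\theta)$, where $P$ is a polynomial of degree at most $k:=3N$. Then,
\begin{equation}\label{eq:P}
G(\theta)\le P(\cos\theta)\le G(\theta)+2E(\theta).
\end{equation}
For large $d$, this gives $0\le P\le2$ on $[-1,1]$. Applying \eqref{eq:cheb} to $P-1$, we obtain
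$$P(\pm\cosh\tau)\ge1-\cosh(k\tau)\quad\text{for all }\tau\ge0.$$

\emph{A correction outside the interval.} Let $V$ be the polynomial of degree $k$ with
$$V(\cos\theta)=\frac{\sin((k+1)\theta)}{(k+1)\sin\theta}=\frac1{k+1}\sum_{i=0}^k\cos((k-2i)\theta).$$
The average of the numbers $|k-2i|$ is at least $k/2$. By Jensen's inequality,
$$V(\pm\cosh\tau)^4\ge\cosh^4\Big(\frac{k\tau}2\Big)=\Big(\frac{1+\cosh(k\tau)}2\Big)^2\ge\cosh(k\tau).$$
Thus, $P+V^4\ge1$ outside $(-1,1)$. On $[-1,1]$, we have $|V|\le1$, and
\begin{equation}\label{eq:V}
\int_0^\pi V(\cos\theta)^4\sin\theta\,\mathrm d\theta\le2\int_0^{\pi/2}\min\{1,(N\theta)^{-4}\}\,\theta\,\mathrm d\theta=O(d^{-2}).
\end{equation}

Now set $Q(y):=(P+V^4)(z)$, where $z:=1-(y-a)/\ell$. Its degree is at most $12N\le d-2$, and (i) holds by construction. Property (ii) follows from \eqref{eq:E}, \eqref{eq:P}, and \eqref{eq:V}, since $\mathrm dy=\ell\sin\theta\,\mathrm d\theta$. Finally, $0\le Q\le3$ on $[a,14]$, and $y\in[0,a]$ implies $1\le z\le\frac54=\cosh(\log2)$. By \eqref{eq:cheb}, $Q\le3\cdot2^{d-2}$ on $[0,a]$, which proves (iii).
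\end{proof}

\section{Proof that both thresholds tend to $1/e$}

\subsection{A radius that does not depend on the regularization parameter}\label{sec:lower}

We call a step from $x\ne x^*$ \emph{noncontracting} if $\|x^+-x^*\|\ge\|x-x^*\|$. Translations, dilations, and multiplication of $f$ by a positive constant commute with the method and preserve $\kappa$. We may therefore \emph{normalize} such a step so that
$$x=0,\qquad\|x^*\|=1,\qquad L=(d-1)!.$$
Then, $\kappa(x)=1/\mu$. To prove that $\alpha_d\ge1/M$, it suffices to show that $\mu\le M$ for every normalized noncontracting step.

For such a step, write $T:=T_{0,d}$ and $t:=t(0)$, and let $u$ be the unit vector in the direction of $x^+-x^*$. Define
\begin{align*}
c&:=\langle x^*,u\rangle\in[-1,1],&\rho(s)&:=\|x^*+su\|^2=1+2cs+s^2,\\
A(y)&:=\langle\nabla^2T(y)u,u\rangle,&\varphi(s)&:=\psi_{0,d}(x^*+su).
\end{align*}
The polynomial $\varphi$ is convex, and
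\begin{equation}\label{eq:phi}
\varphi'(s)=\langle\nabla T(x^*+su),u\rangle+t\,d'\rho(s)^{d'/2-1}(c+s).
\end{equation}

\begin{lemma}\label{lem:step}
A normalized noncontracting step satisfies
\begin{enumerate}
\item[(i)] $\varphi'(s)\le0$ for $0\le s\le1$;
\item[(ii)] $\langle\nabla T(x^*+su),u\rangle\ge\mu s-\frac1d\rho(s)^{d/2}$ for $s\ge0$;
\item[(iii)] $A(y)\ge\mu-\|y\|^{d-1}$ for $y\in\mathbb R^n$;
\item[(iv)] $\mu s\le\frac1d\rho(s)^{d/2}$ for $\max\{0,-c\}\le s\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The segment from $x^*$ to $x^+$ lies in $C$. Hence, the convex function $\varphi$ attains its minimum over $[0,\|x^+-x^*\|]$ at the right endpoint. This interval contains $[0,1]$, which gives (i).

Optimality of $x^*$ gives $\langle\nabla f(x^*),u\rangle\ge0$. By Assumption~\ref{ass:mu}, $\langle\nabla f(x^*+su),u\rangle\ge\mu s$ for $s\ge0$. Now (ii) follows from the first bound in \eqref{eq:taylor}. The second bound and Assumption~\ref{ass:mu} give (iii).

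For $s\ge-c$, the last term in \eqref{eq:phi} is nonnegative. Thus, (iv) follows from (i) and (ii).
\end{proof}

Part (iv) does not involve $t$. The sign argument behind it is the one that makes the proximal point method move closer to every minimizer \cite{rockafellar}. Convexity of the model lets us apply it at points where the Taylor remainder is still small.

\begin{theorem}\label{thm:lower}
For every $d\ge3$, we have $\alpha_d\ge(1-\frac1d)^{d-1}$. Hence, under Assumptions~\ref{ass:mu} and~\ref{ass:L}, the iterates converge to $x^*$ whenever
$$\|x_0-x^*\|<\frac{d-1}d\Big(\frac{(d-1)!\,\mu}L\Big)^{\frac1{d-1}}.$$
\end{theorem}

\begin{proof}
Consider a normalized noncontracting step, and take $s:=\max\{-c,\frac1{d-1}\}$. If $s=-c$, then $\rho(s)=1-c^2\le1$. Otherwise, $\rho(s)\le(1+s)^2=(\frac d{d-1})^2$. In both cases, Lemma~\ref{lem:step}(iv) gives
$$\frac\mu{d-1}\le\frac1d\Big(\frac d{d-1}\Big)^d,\qquad\text{that is,}\qquad\mu\le\Big(\frac d{d-1}\Big)^{d-1}.$$
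Convergence follows from Lemma~\ref{lem:ab}.
\end{proof}

\subsection{A cycle just outside this radius}

We build $f''$ from three terms. The first is the polynomial $Q$ of Lemma~\ref{lem:Q}, which makes the Taylor polynomial at $0$ almost flat beyond $1$, so that the first step is long. The second makes $f$ strongly convex and keeps the Taylor polynomial at the far point convex. The third is a bump that changes $f'$ at the far point without changing the derivatives of orders $2,\dots,d$ there. We use it to send the second step back to $0$.

\begin{theorem}\label{thm:cycle}
For every sufficiently large $d$, there is a function $f:\mathbb R\to\mathbb R$ that satisfies Assumptions~\ref{ass:mu} and~\ref{ass:L} with $\mu=1$ and $L=(d-1)!$ and has the following properties.
\begin{itemize}
\item The polynomials $T_{0,d}$ and $T_{14,d}$ are strictly convex, with minimizers $14$ and $0$, respectively.
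\item The minimizer of $f$ is $x^*=1-\frac1d+O(d^{-2})$.
\end{itemize}
In particular, for $C=\mathbb R$ and $x_0=0$, the iterates are $0,14,0,14,\dots$.
\end{theorem}

\begin{proof}
Let $m:=d-1$, and let $a$, $g$, and $Q$ be as in Lemma~\ref{lem:Q}. Choose $j\in\{1,2\}$ such that $m-j$ is even. With the difference operator $\Delta p(y):=p(y)-p(y-1)$, define
$$h(y):=\Delta^j(y_+^m),\qquad H(y):=\Delta^j(y^m).$$
The formula $\Delta^jp(y)=\int_{[0,1]^j}p^{(j)}(y-\sum_iv_i)\,\mathrm dv$ shows that $h$ is nonnegative and nondecreasing. It also shows that $H$ is a nonnegative polynomial of degree $m-j\le d-2$. We have
$$h=0\text{ on }(-\infty,0],\qquad h(y)=y^m\text{ on }[0,1],\qquad h=H\text{ on }[2,\infty).$$
Next, define
$$b(y):=3^m\Big(1-\Big(\frac{y-8}6\Big)^2\Big)_+^m,$$
which vanishes outside $[2,14]$. Since $1-z^2\ge1-|z|$ on $[-1,1]$, we have $\int b\ge4\cdot3^d/d$. Let
\begin{equation}\label{eq:eta}
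\eta:=\frac{\int_0^{14}Q+\int_0^2(H-h)}{\int b}.
\end{equation}
The integral $\int_0^2(H-h)$ equals $1/d$ if $j=1$, and $(2^d-2)/d$ if $j=2$. By Lemma~\ref{lem:Q}(i) and (iii), the numerator lies in $(0,15\cdot2^d]$. Hence, $0<\eta<1$ for large $d$. We define $f$ by
$$f'':=Q+h+\eta b,\qquad f'(0):=-\int_0^{14}Q,\qquad f(0):=0.$$

\emph{Strong convexity.} All three terms of $f''$ are nonnegative. We have $Q\ge1$ on $(-\infty,a]$, $Q+h\ge g+h=1$ on $[a,1]$, and $h\ge1$ on $[1,\infty)$. Thus, $f''\ge1$.

\emph{Lipschitz continuity.} The functions $h$ and $b$ are piecewise polynomial and of class $C^{m-1}$, so $f$ is of class $C^d$. Away from the breakpoints, $h^{(m)}$ takes values in $\{0,\pm m!\}$ and vanishes outside $[0,2]$. The derivative $b^{(m)}$ vanishes outside $[2,14]$, and \eqref{eq:rodrigues} gives $|b^{(m)}|\le3^m6^{-m}2^mm!=m!$. Since $Q^{(m)}=0$, we obtain $|f^{(d+1)}|\le m!$ away from the breakpoints. Hence, $f^{(d)}$ is $m!$-Lipschitz.

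\emph{The cycle.} The derivatives of orders $0,\dots,m-1$ of $h$ and $b$ vanish at $0$. The same holds for $h-H$ and $b$ at $14$. Therefore,
$$T_{0,d}''=Q,\qquad T_{14,d}''=Q+H.$$
These polynomials are nonnegative and nonzero. Thus, both Taylor polynomials are strictly convex, and $t(0)=t(14)=0$. The choice of $f'(0)$ gives $T_{0,d}'(14)=0$ and $f'(14)=\int_0^{14}(h+\eta b)$. By \eqref{eq:eta},
$$T_{14,d}'(0)=f'(14)-\int_0^{14}(Q+H)=\eta\int b-\int_0^{14}Q-\int_0^2(H-h)=0.$$

\emph{The minimizer.} Since $1-a=\frac1d$, we have $\int_a^{14}g=(1-a)-\frac{1-a^d}d=\frac{a^d}d$. Therefore,
$$f'(a)=-\int_a^{14}Q+\frac{a^d}d=-\int_a^{14}(Q-g).$$
By Lemma~\ref{lem:Q}, this number is nonpositive and of size $O(d^{-2})$. Since $f''\ge1$, we conclude that $a\le x^*\le a+O(d^{-2})$.
\end{proof}

\begin{corollary}\label{cor:main}
As $d\to\infty$, both $\alpha_d$ and $\beta_d$ equal $\frac1e+\Theta(\frac1d)$. The worst-case radius of convergence under Assumptions~\ref{ass:mu} and~\ref{ass:L} is
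$$\Big(1-\frac1d+O\Big(\frac1{d^2}\Big)\Big)\Big(\frac{(d-1)!\,\mu}L\Big)^{\frac1{d-1}}.$$
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:cycle}, $\kappa(0)=(x^*)^{d-1}$. Together with Theorem~\ref{thm:lower} and Lemma~\ref{lem:ab}, this gives
$$\Big(1-\frac1d\Big)^{d-1}\le\alpha_d\le\beta_d\le\Big(1-\frac1d+O(d^{-2})\Big)^{d-1}.$$
The left-hand side is $\frac1e+\frac1{2ed}+O(d^{-2})$, and the right-hand side is $\frac1e+O(\frac1d)$.
\end{proof}

Since $\frac1e<\frac12$, the ball of Theorem~\ref{thm:known} can contain starting points from which the method does not converge, for every large $d$. This is consistent with that theorem, whose estimate is not a contraction at such points.

\section{Performance estimation for $d=3$ in the multivariate constrained setting}

For $d=3$, the function $A$ is affine. We bound it at one point by strong convexity of $f$ and at another point by convexity of the model, and we interpolate between the two.

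\begin{lemma}\label{lem:three}
For $d=3$, every normalized noncontracting step satisfies $\mu\le\frac{343}{300}$.
\end{lemma}

\begin{proof}
Let $v:=x^*+\frac12u$, so that $\|v\|^2=\frac54+c$ and $\langle v,u\rangle=\frac12+c$. Since $A$ is affine,
$$\langle\nabla T(x^*+u),u\rangle=\langle\nabla T(x^*),u\rangle+A(v).$$
We use Lemma~\ref{lem:step}(i) and \eqref{eq:phi} at $s=1$, and Lemma~\ref{lem:step}(ii) at $s=0$, to obtain
\begin{equation}\label{eq:Av}
A(v)+8t(1+c)^2\le\tfrac13.
\end{equation}
Put $w:=\|v\|^2+2\langle v,u\rangle^2=2c^2+3c+\frac74$. For all $p,q\in\mathbb R$, Lemma~\ref{lem:step}(iii) and convexity of $\psi_{0,3}$ give
$$A(pv)\ge\mu-p^2\big(\tfrac54+c\big),\qquad A(qv)+4tq^2w=\langle\nabla^2\psi_{0,3}(qv)u,u\rangle\ge0.$$
Suppose that $p$, $q$, and $\lambda\in(0,1]$ satisfy
\begin{equation}\label{eq:cert}
\lambda p+(1-\lambda)q=1,\qquad S:=2(1+c)^2-(1-\lambda)q^2w\ge0.
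\end{equation}
Then, $A(v)=\lambda A(pv)+(1-\lambda)A(qv)$, so \eqref{eq:Av} yields $\lambda(\mu-p^2(\frac54+c))+4tS\le\frac13$. Hence,
$$\mu\le M:=p^2\big(\tfrac54+c\big)+\frac1{3\lambda}.$$
The following table gives a solution of \eqref{eq:cert} for each $c\in[-1,1]$.
$$\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc|c|c}
\text{range of }c&\lambda&p&q&S&\text{maximum of }M\\\hline
{[-1,-\frac12]}&1&1&0&2(1+c)^2&\frac{13}{12}\\
{[-\frac12,-\frac14]}&\frac56&\frac45&2&\frac16(2c+1)(2c+5)&\frac{26}{25}\\
{[-\frac14,\frac15]}&\frac34&\frac23&2&c+\frac14&\frac{49}{45}\\
{[\frac15,1]}&\frac{25}{49}&\frac7{15}&\frac{14}9&\frac2{27}(5c-1)(1-c)&\frac{343}{300}
\end{array}$$
The largest entry of the last column is $\frac{343}{300}$.
\end{proof}

In the next two examples, $C=\mathbb R$. In this case, $t(x)$ is the value of $t$ for which the polynomial $T_{x,3}''(y)+12t(y-x)^2$ has discriminant zero.

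\begin{example}\label{ex:three}
Let $f''(y):=\frac{343}{300}+(y-\frac7{10})^2$ and $f'(1):=0$. Then, $\mu=\frac{343}{300}$, $L=2$, $x^*=1$, and $\kappa(0)=\frac{300}{343}$. We compute
$$f'(0)=-\tfrac{19}{15},\qquad T_{0,3}''(y)=\tfrac{49}{30}-\tfrac75y,\qquad\psi_{0,3}''(y)=\tfrac3{10}\big(y-\tfrac73\big)^2.$$
Since $\int_0^2\psi_{0,3}''=\frac{19}{15}$, the step from $0$ ends at $2$ and is noncontracting.
\end{example}

\begin{example}\label{ex:threecycle}
Let $f'(y):=\frac1{273}\big(64y^3+27(y-7)^3\big)$. Then, $\mu=\frac{1728}{169}$, $L=2$, $x^*=3$, and $\kappa(0)=\frac{169}{192}$. The models at $0$ and $7$ satisfy
$$\psi_{0,3}'(y)=\tfrac{27}{273}(y-7)^3,\qquad\psi_{7,3}'(y)=\tfrac{64}{273}y^3.$$
Hence, the method alternates between $0$ and $7$.
\end{example}

Combining Lemmas~\ref{lem:ab} and~\ref{lem:three} with these examples gives the following result.

\begin{theorem}\label{thm:three}
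We have $\alpha_3=\frac{300}{343}$ and $\frac{300}{343}\le\beta_3\le\frac{169}{192}$. In particular, under Assumptions~\ref{ass:mu} and~\ref{ass:L} with $d=3$,
$$0<\|x-x^*\|<\sqrt{\frac{600}{343}\cdot\frac\mu L}\quad\Longrightarrow\quad\|x^+-x^*\|<\|x-x^*\|,$$
and the constant cannot be increased, even for unconstrained univariate quartics.
\end{theorem}

The number $\sqrt{600/343}=1.3226\ldots$ is the exact value of the radius $r^*\approx1.323$ in \cite[Proposition~6.2]{vk}. Thus, univariate quartics are the worst case for this radius among all instances. We make no such claim for the cubic rate constant in that proposition. The worst-case radius of convergence lies between $1.3226\sqrt{\mu/L}$ and $1.3269\sqrt{\mu/L}$.

\section{Contraction on the ball of ter Voert and de Klerk}

We now determine the orders for which the method contracts on the whole interior of the ball in Theorem~\ref{thm:known}. As in \cite{acz}, we bound the integral of a nonnegative polynomial from below by a quadrature rule.

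\begin{lemma}\label{lem:fourfive}
For $d\in\{4,5\}$, every normalized noncontracting step satisfies $\mu\le2$.
\end{lemma}

\begin{proof}
First, let $c\le0$. For $s:=\max\{-c,\frac12\}$, we have $\rho(s)\le\frac54$. Lemma~\ref{lem:step}(iv) gives $\frac\mu2\le\frac1d(\frac54)^{d/2}<1$.

Now, let $c>0$. Since $d'=6$, the nonnegative polynomial
$$q(s):=\varphi''(s)=A(x^*+su)+t\,(\rho^3)''(s)=\sum_{i=0}^4q_is^i$$
has degree at most $4$. The two leading terms of $(\rho^3)''$ are $30s^4+120cs^3$, and $(\rho^3)''(0)=6+24c^2$. By Lemma~\ref{lem:step} and \eqref{eq:phi},
$$q(0)\ge\mu-1+6t,\qquad\int_0^1q=\varphi'(1)-\varphi'(0)\le\frac1d.$$
The two quadrature identities below can be checked on the monomials $1,s,\dots,s^4$.

If $d=4$, then $A$ has degree at most $2$, so $q_3=120ct\ge0$ and $q_4=30t\ge0$. Therefore,
$$\frac14\ge\int_0^1q=\frac14q(0)+\frac34q\Big(\frac23\Big)+\frac1{36}q_3+\frac7{135}q_4\ge\frac{\mu-1}4.$$
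If $d=5$, then $A$ has degree at most $3$, so $q_4=30t$. Therefore,
$$\frac15\ge\int_0^1q=\frac{11}{54}q(0)+\frac{125}{162}q\Big(\frac35\Big)+\frac2{81}q\Big(\frac32\Big)-\frac1{40}q_4\ge\frac{11}{54}(\mu-1)+\Big(\frac{11}9-\frac34\Big)t.$$
In both cases, $\mu\le2$.
\end{proof}

For $d=4$, this bound is attained by a cycle.

\begin{example}\label{ex:four}
Let $C=\mathbb R$, and let $f$ be an even function with
$$f''(y):=\tfrac94\big(|y|+\tfrac23\big)^2+(1-|y|)_+^3.$$
On $[-1,1]$, this equals $2+\frac{21}4y^2-|y|^3$. It follows that $f''\ge2$ and that $f$ is of class $C^4$, with $f^{(4)}(y)=\frac92+6(1-|y|)_+$. Thus, $\mu=2$, $L=6$, $x^*=0$, and $\kappa(1)=\frac12$. Since $T_{1,4}''(y)=\frac94(y+\frac23)^2\ge0$, we have $t(1)=0$. Moreover,
$$T_{1,4}'(-1)=f'(1)-\int_{-1}^1T_{1,4}''=\tfrac72-\tfrac72=0.$$
By symmetry, the method alternates between $1$ and $-1$.
\end{example}

\begin{theorem}\label{thm:half}
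We have $\alpha_4=\beta_4=\frac12$. That is, under Assumptions~\ref{ass:mu} and~\ref{ass:L}, the worst-case radius of convergence for $d=4$ is $(3\mu/L)^{1/3}$. Moreover, $\alpha_d\ge\frac12$ if and only if $d\in\{3,4,5\}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:three} and Lemma~\ref{lem:fourfive} give $\alpha_d\ge\frac12$ for $d\in\{3,4,5\}$. Lemma~\ref{lem:ab} and Example~\ref{ex:four} give $\alpha_4\le\beta_4\le\frac12$.

Let $d\ge6$ and $m:=d-1$, and let $k$ be the largest even integer with $k\le d-2$. Take $C=\mathbb R$, and define
$$P(y):=\Big(1-\frac mk(y-1)\Big)^k,\qquad f''(y):=P(y)+|y|^m,\qquad f'(0):=-\int_0^2P.$$
The function $f''$ is convex and stationary at $1$, where it equals $2$. Thus, we may take $\mu=2$ and $L=m!$. Since $T_{0,d}''=P\ge0$, we have $t(0)=0$, and the step from $0$ ends at $2$. Furthermore,
$$f'(1)=\frac1d-\int_1^2P,\qquad d\int_1^2P=\frac{(m+1)k}{m(k+1)}\Big(1+\Big(\frac mk-1\Big)^{k+1}\Big)=(1-\delta)(1+\varepsilon),$$
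where
$$(\delta,\varepsilon)=\begin{cases}\big(m^{-2},\ (m-1)^{-m}\big)&\text{if $m\ge5$ is odd,}\\[2pt]\big(\frac2{m(m-1)},\ (\frac2{m-2})^{m-1}\big)&\text{if $m\ge6$ is even.}\end{cases}$$
In the first case, $\varepsilon\le4^{-m}\le\delta$. In the second, $\varepsilon\le2^{1-m}\le\delta$. Hence, $f'(0)<0<f'(1)$, and so $0<x^*<1$. The step is therefore noncontracting, and $\kappa(0)=\frac12(x^*)^m<\frac12$.
\end{proof}

\section{Generalized settings}

\subsection{Other regularization rules}

The lower bounds on $\alpha_d$ use only that $t\ge0$ and that the model is convex. The corresponding contraction statements therefore remain valid if $t(x)$ is replaced by any nonnegative weight that makes the model convex. This covers the weights obtained from stronger certificates of convexity, and the larger weight in the globally convergent modification of \cite{acz,vk}.

Conversely, in all our examples for the upper bounds with $d\ge4$, the Taylor polynomial is strictly convex at each point from which a step is taken. This has the following consequence.

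\begin{corollary}
Consider any method that, on univariate unconstrained problems, moves from $x$ to the minimizer of $T_{x,d}$ whenever $T_{x,d}$ is strictly convex. Its convergence threshold is at most $\frac12$ for $d=4$, and at most $\frac1e+O(\frac1d)$ for large $d$.
\end{corollary}

\begin{proof}
The method follows the cycles of Example~\ref{ex:four} and Theorem~\ref{thm:cycle}.
\end{proof}

Within this class, the method of \cite{acz} thus has the largest possible worst-case radius for $d=4$, and the largest up to a factor $1+O(d^{-2})$ as $d\to\infty$. In particular, an exact convexity test in place of SOS-convexity would give the same limit $\frac1e$.

\subsection{Fixed dimension}

All our bounds on $\alpha_d$ and $\beta_d$ remain valid if the dimension $n$ is fixed. To see this, replace a univariate example $f$ by $f(y)+\frac\gamma2\|z\|^2$, where $z\in\mathbb R^{n-1}$ and $\gamma\ge\mu$. For $d\ge4$, the Taylor polynomials at the relevant points remain SOS-convex.

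For $d=3$, each univariate model in Examples~\ref{ex:three} and~\ref{ex:threecycle} satisfies $\psi_{x,3}''(x+s)=12t(s-q)^2$ for some $t>0$ and $q\in\mathbb R$. With the same $t$, the Hessian form of the multivariate model at $(x+s,z)$ in the direction $(u,v)\in\mathbb R\times\mathbb R^{n-1}$ is $4t$ times
$$(s-q)^2u^2+2\big((s-q)u+\langle z,v\rangle\big)^2+\|uz+2qv\|^2+\Big(s^2+\|z\|^2+\frac\gamma{4t}-4q^2\Big)\|v\|^2.$$
This is a sum of squares for $\gamma\ge16tq^2$. No smaller $t$ makes the model convex on the axis $z=0$. In all cases, the model is minimized on this axis, so the steps are unchanged.

\subsection{Open sets of starting points}

With an interval constraint, the failure in Theorem~\ref{thm:cycle} persists under perturbation of the starting point. Take $C=[0,14]$. In the construction, first increase $\eta$ slightly, keeping $\eta<1$, and then decrease $f'$ by a sufficiently small positive constant. This preserves $\mu$, $L$, and the estimate for $x^*$, and it gives $T_{0,d}'(14)<0<T_{14,d}'(0)$. By continuity of $t$, every point near $0$ is then mapped to $14$, and every point near $14$ is mapped to $0$.

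Hence, for large $d$, there is an open set of feasible starting points with $\kappa(x_0)=\frac1e+O(\frac1d)$ from which the iterates alternate between two constraints, neither of which is active at $x^*$.

\end{document}
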